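# Direct Determination of Locally Adaptive Smoothing Parameters for Penalized Splines: A Sharp Comparison with Arbitrary Pilot Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized splines with one smoothing parameter for each $m$th difference of the coefficients. The errors are Gaussian with known variance, the design is fixed with a well-conditioned $B$-spline Gram matrix, and loss is measured at the design points. Given any pilot estimator, we determine all the smoothing parameters by convex and dynamic programming, without a grid search. The risk of the resulting penalized spline is at most that of the pilot, with leading constant one, plus a remainder. Apart from approximation error, the remainder has order $\sigma^2N\log(e+M/N)/n$. Here $M$ is the number of basis functions and $N$ is the number of pieces on which the $m$th differences keep one sign. This order cannot be improved. With at least $\sqrt n$ basis functions, the risk is $O(\log n/n)$ for analytic regression functions. In contrast, unless the function is a polynomial of degree below $m$, no fixed choice of local parameters does better than order $n^{-4m/(4m+1)}$. The comparison with the pilot extends to additive models with bounded concurvity.

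## 1. Introduction

The penalized spline of Eilers and Marx [1] combines a rich $B$-spline basis with a quadratic penalty on the $m$th differences of the coefficients. Its smoothing parameter is usually found by numerically optimizing a criterion such as generalized cross-validation (see Ruppert et al. [2]). Wand [3] and Yoshida [4] avoided this search by inserting a pilot fit into an approximation of the parameter that minimizes the mean squared error. Yoshida called this the direct method, extended it to additive models, and raised the determination of a locally adaptive parameter as a further problem. Bay and Yearick [5] recently gave a search-free rule for the resolution of a regression spline.

Local penalties were developed by Ruppert and Carroll [6] and Pintore et al. [7]. Storlie et al. [8] built the penalty from a pilot fit and obtained the usual Sobolev rate. The closest theory is that of Wang et al. [9]. For a smooth nonrandom penalty function and $f\in C^{2m}$, they obtained the interior rate $n^{-4m/(4m+1)}$ and characterized the penalty minimizing the asymptotic mean integrated squared error (MISE). Total variation penalties are also spatially adaptive (Mammen and van de Geer [10]). In all of this work, the rate is tied to the order of the penalty. The oracle inequalities of Kneip [11] and Bellec and Yang [12] compare a tuned fit with the best fixed member of an ordered family. For variable kernel density estimates, Devroye and Lugosi [13] showed that no such comparison holds uniformly.

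We ask how much can be achieved by choosing local smoothing parameters from the data. The answer is that every estimator can be matched, up to a remainder whose order we determine. Under the assumptions of Section 2, our method turns any pilot $\check f$ into parameters $\hat\lambda$ with

$$E\|\hat f_{\hat\lambda}-f\|_n^2\le E\|\check f-f\|_n^2+C\,\Gamma(f).$$

Suppose that there are at least $\sqrt n$ basis functions and that $m=2$. Then $\Gamma(f)=O(\log n/n)$ for every Lipschitz function with finitely many convex and concave pieces. Neither the number nor the location of the pieces needs to be known. For analytic $f$ with $f''(0)\ne0$, the best risk obtainable with data-driven parameters has exact order $\log n/n$, while the MISE-optimal fixed parameters have risk at least of order $n^{-8/9}$. The target of the plug-in approach is therefore beaten by a power of $n$.

Several ingredients are borrowed. The last step of the method resembles Breiman's garrote [14], applied to differences, and its analysis uses the tangent cone argument of Bellec [15]. Projecting a pilot onto a shape constraint was studied by Mammen et al. [16]. Data-based determination of shape was studied by Riedel [17] and, with multiscale statistics, by Davies and Kovac [18] and Dümbgen and Spokoiny [19]. Our use of bisection trees follows Donoho [20] and Birman and Solomyak [21]. The main new tool is Lemma A.4. It shows that an adequate shape can be selected at an almost parametric cost, even when the function itself cannot be estimated that accurately.

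Section 2 defines the estimator, and Section 3 gives the method and its properties. Section 4 treats additive models. Section 5 compares data-driven and fixed parameters, and Section 6 discusses limitations. All proofs are in the appendix.

## 2. Penalized Spline Estimator with Local Smoothing Parameters

Let

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $x_i\in[0,1]$ are fixed and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables with $\sigma$ known. We write $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$. Thus $E\|\hat f-f\|_n^2$ is the MISE with respect to the design distribution.

Let $B_1,\dots,B_M$ be the $B$-splines of degree $p$ on equidistant knots, and put $s_g=\sum_kg_kB_k$ and $Z=(B_k(x_i))_{ik}$. Fix $1\le m<M$. With $\Delta g_k=g_{k+1}-g_k$, define the $(M-m)\times M$ matrix $D$ by $(Dg)_k=\Delta^mg_k$. For $\lambda\in[0,\infty]^{M-m}$, the penalized spline $\hat f_\lambda$ is the function $s_g$ that minimizes

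$$\frac Mn\sum_{i=1}^n\{Y_i-s_g(x_i)\}^2+\sum_{k=1}^{M-m}\lambda_k(Dg)_k^2.\tag{2}$$

The value $\lambda_k=\infty$ imposes $(Dg)_k=0$. Every such fit is a limit of fits with positive finite parameters.

Let $G=(M/n)Z^TZ$ and $\|g\|_G^2=g^TGg$. We assume throughout that

$$\text{all eigenvalues of }G\text{ lie in }[\gamma^{-1},\gamma].\tag{3}$$

The number $\gamma$ can be computed from the design. It stays bounded, for example, for equispaced points with $M=o(n)$ (Zhou et al. [22]).

The regression spline has coefficients $\tilde b=(Z^TZ)^{-1}Z^TY=b+\xi$, where $\xi\sim N(0,\tau^2G^{-1})$ and $\tau^2=\sigma^2M/n$. Since $s_b$ is the projection of $f$ onto the spline space,

$$\|s_g-f\|_n^2=\|s_b-f\|_n^2+M^{-1}\|g-b\|_G^2.\tag{4}$$

A vector $g$ minimizes (2) if and only if there is a $u$ with

$$G(\tilde b-g)=D^Tu,\qquad u_k=\lambda_k(Dg)_k\ \text{ if }\lambda_k<\infty,\qquad (Dg)_k=0\ \text{ if }\lambda_k=\infty.\tag{5}$$

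This is the discrete counterpart of Theorem 1 of Wang et al. [9].

## 3. Direct Determination of the Local Smoothing Parameters

We begin with some notation. An interval is a set of consecutive indices. The difference $\Delta^rg_k$ *lies in* an interval $I$ if $\{k,\dots,k+r\}\subset I$.

A *shape* with $N$ pieces is a partition of $\{1,\dots,M\}$ into $N$ intervals $I$, each with a sign $\omega_I\in\{-1,1\}$. Its *cone* consists of all $g$ such that $\omega_I\Delta^mg_k\ge0$ whenever this difference lies in a piece $I$. Let $N(g)$ be the least number of pieces of a shape whose cone contains $g$. For $m=1$ this counts monotone pieces, and for $m=2$ it counts convex or concave pieces. Define

$$L(N)=N\log\Big(e+\frac MN\Big),\qquad \Gamma(f)=\inf_g\Big\{\|f-s_g\|_n^2+\frac{\sigma^2L(N(g))}n\Big\}.\tag{6}$$

To bisect an interval $J$ with $|J|\ge2$ is to separate its first $\lfloor|J|/2\rfloor$ indices from the rest. A *tree partition* of $I$ is obtained from $\{I\}$ by any number of bisections. With $t=32\gamma\tau^2$, put

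$$W_J(w)=|J|^{-1/2}\max_{k\in J}\Big|\sum_{i\in J,\ i\le k}w_i\Big|,\qquad \Psi_I(w)=\max_{\mathcal P}\Big\{\sum_{J\in\mathcal P}W_J(w)^2-t(|\mathcal P|-1)\Big\},\tag{7}$$

where $\mathcal P$ ranges over the tree partitions of $I$. The function $\Psi_I$ is nonnegative and convex.

Let $\check f$ be any pilot estimator, possibly computed from the same data. Let $\check b$ be the vector of least squares spline coefficients of the values $\check f(x_i)$. The direct method has three steps.

*Step 1.* Minimize

$$\sum_I\Psi_I(\tilde b-g)+tL(N)\tag{8}$$

over all shapes and all $g$ in the cone of the shape. Let $\hat{\mathcal C}$ be the selected cone and $\hat N$ its number of pieces.

*Step 2.* Let $g^*$ minimize $\|g-\check b\|_G$ over $g\in\hat{\mathcal C}$.

*Step 3.* Let $\hat b$ minimize $\|\tilde b-g\|_G$ subject to $|(Dg)_k|\le|(Dg^*)_k|$ for all $k$. Solve $D^T\hat u=G(\tilde b-\hat b)$, which takes $m$ cumulative sums, and set

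$$\hat\lambda_k=\frac{|\hat u_k|}{|(Dg^*)_k|},\tag{9}$$

with $0/0=0$ and $a/0=\infty$ for $a>0$.

The vector $\hat u$ exists because it is the Lagrange multiplier in Step 3. If $\hat u_k\ne0$, the $k$th constraint is active and $\hat u_k(D\hat b)_k\ge0$. Hence (5) holds, and $\hat f_{\hat\lambda}=s_{\hat b}$ exactly.

The following theorem is our main result.

**Theorem 1.** *Assume (1) and (3). There is a constant $C$, depending only on $m$ and $\gamma$, such that for every $f$ and $z>0$, with probability at least $1-4e^{-z}$,*

$$\|\hat f_{\hat\lambda}-f\|_n^2\le\|\check f-f\|_n^2+C\Big\{\Gamma(f)+\frac{\sigma^2z}n\Big\}\tag{10}$$

*simultaneously for all pilots $\check f$. Moreover,*

$$E\|\hat f_{\hat\lambda}-f\|_n^2\le E\|\check f-f\|_n^2+C\,\Gamma(f).\tag{11}$$

The leading constant can be one because the error of Step 1 involves no nonparametric estimation rate.

**Theorem 2.** *Assume (1) and (3). With probability at least $1-2e^{-z}$,*

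$$\min_{g\in\hat{\mathcal C}}\|f-s_g\|_n^2+\frac{\sigma^2L(\hat N)}n\le C\Big\{\Gamma(f)+\frac{\sigma^2z}n\Big\},\tag{12}$$

*where $C$ depends only on $m$ and $\gamma$.*

The term $L(N)$ is necessary, even for a rule that knows $f$.

**Theorem 3.** *Assume (1) and (3), and let $1\le N\le M/(m+1)$. There is a spline $f=s_b$ with $N(b)\le N$ such that*

$$E\inf_\lambda\|\hat f_\lambda-f\|_n^2\ge c\,\frac{\sigma^2L(N)}n,\tag{13}$$

*where $c>0$ depends only on $m$ and $\gamma$.*

When the pilot is a smooth spline, Step 3 can be used alone.

**Theorem 4.** *Assume (1) and (3), and let $q>m$ be an integer. Put*

$$\mathcal B_q(R)=\Big\{g:M^{q-1}\sum_k|\Delta^qg_k|\le R\Big\}.$$

*With probability at least $1-2e^{-z}$, for all $R>0$ and all $g^*\in\mathcal B_q(R)$, Step 3 gives*

$$\|\hat f_{\hat\lambda}-f\|_n^2\le\|s_{g^*}-f\|_n^2+C\Big\{R^{2/(2q+1)}\Big(\frac{\sigma^2}n\Big)^{2q/(2q+1)}+\frac{\sigma^2(\log M+z)}n\Big\},\tag{14}$$

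*where $C$ depends only on $m$, $q$ and $\gamma$. If $g^*$ is the least squares estimate over $\mathcal B_q(R)$, the first term on the right can be replaced by $\min_{g\in\mathcal B_q(R)}\|s_g-f\|_n^2$.*

*Remark 5.* If $J'$ and $J''$ are the halves of $J$, then $\Psi_J=\max\{W_J^2,\Psi_{J'}+\Psi_{J''}-t\}$. Minimizing $\Psi_I$ for one interval and one sign is therefore a convex quadratically constrained program of polynomial size. After $M(M+1)$ such programs, dynamic programming over the last end point and the number of pieces minimizes (8) in $O(M^3)$ operations. Steps 2 and 3 are convex quadratic programs.

*Remark 6.* Only Step 1 uses $\sigma$. Theorems 1 and 2 remain true if $\sigma$ is replaced by a known upper bound, both in the method and in the conclusions. Their proofs use only an upper bound on the covariance of $\xi$.

## 4. Extension to Additive Models

Now let $x_i=(x_{i1},\dots,x_{id})\in[0,1]^d$. We fit $\sum_js_{g_j}(x_{ij})$ with $M$ basis functions per covariate and penalty $\sum_{j,k}\lambda_{jk}(Dg_j)_k^2$. There are $d(M-m)$ smoothing parameters.

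Stack the $g_j$ into one vector of length $dM$, and let $Z$ be the corresponding design matrix with centered columns. Let $\Pi$ be the orthogonal projection onto the vectors that are constant within each of the $d$ blocks, so that $Z\Pi=0$. Define

$$G=\frac MnZ^TZ+\Pi,\qquad\tilde b=\frac MnG^{-1}Z^TY,\tag{15}$$

and define $\check b$ in the same way from the values of the pilot. Condition (3) for this $G$ is a bound on concurvity.

In Step 1 we allow only shapes whose pieces lie within blocks, and we use $L(N)=N\log(e+dM/N)$. In Step 3 we constrain only the differences lying within a block. By (5), the values $\bar Y+(Z\hat b)_i$ are those of the additive penalized spline $\hat f_{\hat\lambda}$ with parameters (9).

**Theorem 7.** *Assume the Gaussian model (1) with $d$ covariates, and let the matrix $G$ in (15) satisfy (3). For every $f$ and every pilot,*

$$E\|\hat f_{\hat\lambda}-f\|_n^2\le E\|\check f-f\|_n^2+C\inf_{g_1,\dots,g_d}\Big\{\Big\|f-\sum_js_{g_j}\Big\|_n^2+\frac{\sigma^2}nL\Big(\sum_jN(g_j)\Big)\Big\},\tag{16}$$

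*where $C$ depends only on $m$ and $\gamma$.*

*Remark 8.* The bound is nonasymptotic, so $d$ may grow with $n$ as long as (3) holds. It does not require the component estimators to be asymptotically independent.

## 5. Comparison with Fixed Smoothing Parameters

We return to one covariate. In this section $m$, $p$, $\sigma$ and $\gamma$ are fixed, $M\ge\sqrt n$, and $n\to\infty$. We say that $f$ has $N$ pieces if $[0,1]$ splits into $N$ intervals on each of which all equally spaced $m$th differences of $f$ have one weak sign.

**Corollary 9.** *Under these conditions the following hold.*

*(a) Let $\mathcal F$ be a class of functions with a common Lipschitz constant and a bounded number of pieces. Uniformly over $f\in\mathcal F$ and over pilots,*

$$E\|\hat f_{\hat\lambda}-f\|_n^2\le E\|\check f-f\|_n^2+O(\log n/n).$$

*Hence restricting attention to penalized splines with data-driven local parameters raises the minimax risk over $\mathcal F$ by at most $O(\log n/n)$.*

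*(b) Let $q>m$ and $R$ be given. Step 3, applied to the least squares estimate over $\mathcal B_q(R)$, has risk $O(n^{-2q/(2q+1)})$ uniformly over all $R$-Lipschitz $f$ for which $f^{(q-1)}$ has total variation at most $R$.*

*(c) Let $f$ be analytic on a neighborhood of $[0,1]$. If the pilot is polynomial regression with degree chosen by Mallows' $C_p$, the direct method has risk $O(\log n/n)$.*

For equispaced designs the rate in (b) is minimax (see Stone [23]). It is attained for every $q>m$ with the same quadratic penalty of order $m$. The next theorem gives lower limits for fixed and for data-driven parameters.

**Theorem 10.** *Under the conditions of this section, let $f\in C^m[0,1]$. There is $c>0$ such that the following hold for all large $n$.*

*(a) If $f$ is not a polynomial of degree below $m$, then*

$$\inf_\lambda E\|\hat f_\lambda-f\|_n^2\ge c\,n^{-4m/(4m+1)}.$$

*(b) If $f^{(m)}(0)\ne0$, then*

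$$E\inf_\lambda\|\hat f_\lambda-f\|_n^2\ge c\,\frac{\log n}n.$$

For example, take $m=2$ and $f(x)=\cos\{\pi(x-0.3)\}$, the first test function of Yoshida [4]. Every fixed vector of local parameters has MISE at least $cn^{-8/9}$. The direct method in Corollary 9(c) has MISE of order $\log n/n$, and no selection rule has a smaller order.

## 6. Discussion

In the setting studied here, the order of the penalty limits what fixed smoothing parameters can achieve. With data-driven local parameters, the cost of using a penalized spline in place of any other estimator is at most a multiple of $\Gamma(f)$. For very smooth functions, the MISE-optimal fixed parameter is therefore not the best target for a selection rule.

The results do not say that the method improves on its pilot. The parameters (9) depend strongly on the noise, so standard errors that treat them as fixed are not justified. The constants are not optimized, and we have not studied numerical performance. Non-Gaussian errors and losses away from the design points remain to be treated.

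## Appendix

Throughout, $c$ and $C$ are positive constants with the dependence allowed in the statement being proved. Except in the proof of Corollary 9, all coefficient vectors are divided by $\tau$. This changes neither the selected shape nor $\hat\lambda$. Then $t=32\gamma$, $\operatorname{Cov}(\xi)=G^{-1}$, and the last term of (4) becomes $(\sigma^2/n)\|g-b\|_G^2$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_J$ for its restriction to $J$. Let $J^*$ be $J$ extended by $|J|$ indices on each side. Let $S_r(v,J)$ be the sum of $|\Delta^rv_k|$ over the differences lying in $J$, and put

$$V_J(v)=|J|^{1/2}\Big\{\max_J|v|+S_1(v,J)\Big\}.$$

Each $W_J$ is a seminorm with $W_J(w)\le\|w\|_J$. For any partition $\mathcal P$ into intervals, summation by parts and the Cauchy–Schwarz inequality give

$$\langle v,w\rangle^2\le\sum_{J\in\mathcal P}V_J(v)^2\ \sum_{J\in\mathcal P}W_J(w)^2.\tag{A.1}$$

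The function $L$ is increasing and subadditive. By concavity of the logarithm, for any partition of the indices into intervals $I$,

$$\sum_IN_I\log(e+|I|/N_I)\le L\Big(\sum_IN_I\Big).\tag{A.2}$$

We also use a discrete Rolle argument. Suppose that $y$ alternates weakly in sign at $r+1$ points of an interval $T$. Then $\Delta y$ does so at $r$ points, and so on. Hence $\Delta^ly$ takes both a nonnegative and a nonpositive value for each $l<r$. For differences lying in $T$, it follows that

$$\max|\Delta^ly|\le S_{l+1}(y,T)\le|T|^{r-l-1}S_r(y,T),\qquad0\le l<r.\tag{A.3}$$

**Lemma A.1.** *For every $r\ge1$,*

$$V_J(v)\le C_r\{\|v\|_J+|J|^{r-1/2}S_r(v,J)\}.$$

*If the $m$th differences of $v$ lying in $J^*$ have one weak sign, then $V_J(v)\le C\|v\|_{J^*}$.*

*Proof.* Both claims are immediate for bounded $|J|$, so let $|J|\ge4\max(r,m)$. Let $P$ be the polynomial of degree below $r$ that agrees with $v$ at the first $r$ points of $J$. Repeated summation gives

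$$V_J(v-P)\le2|J|^{r-1/2}S_r(v,J).$$

Equivalence of norms on polynomials of fixed degree gives

$$V_J(P)\le C_r\|P\|_J\le C_r\{\|v\|_J+V_J(v-P)\}.$$

This proves the first claim.

For the second, sample a rescaled smooth bump to obtain $\phi\ge0$ that equals one on $J$, vanishes at distance $|J|/2$ or more from $J$, and satisfies $\|D^T\phi\|\le C|J|^{1/2-m}$. The vector $D^T\phi$ is supported in $J^*$, so

$$S_m(v,J)\le|\langle\phi,Dv\rangle|\le C|J|^{1/2-m}\|v\|_{J^*}.$$

Now apply the first claim with $r=m$. □

**Lemma A.2.** *Let $E\subset I$ have $\nu$ points and contain both ends of $I$. Starting from $I$, bisect a cell $J$ whenever $|J|\ge2$ and $\operatorname{dist}(J,E)\le2|J|$. The resulting partition $\mathcal P(I,E)$ has at most $C\nu\log(e+|I|/\nu)$ cells. Its cells with $|J|\ge2$ satisfy $J^*\subset I\setminus E$, and no index lies in more than $C$ of these $J^*$.*

*Proof.* At depth $j$ the cell lengths differ by at most one, so at most $\min(2^j,C\nu)$ cells are bisected. Summing over $j\le\log_2|I|$ gives the count.

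A final cell with $|J|\ge2$ has $\operatorname{dist}(J,E)>2|J|$, while its parent was bisected. Hence every $k\in J^*$ satisfies $|J|<\operatorname{dist}(k,E)\le C|J|$. In particular, $J^*\subset I\setminus E$. For a given $k$, the cells with $k\in J^*$ are disjoint, have comparable lengths, and lie within their own length of $k$. Their number is therefore bounded. □

**Lemma A.3.** *Let $w$ be a centered Gaussian vector whose covariance has eigenvalues at most $\gamma$. Let $X(w)$ be the least nonnegative number such that*

$$\sum_{J\in\mathcal P}W_J(w)^2\le16\gamma\{|\mathcal P|+L(N)\}+X(w)\tag{A.4}$$

*whenever $\mathcal P$ is formed by splitting $\{1,\dots,M\}$ into some number $N$ of intervals and taking a tree partition of each. Then $Ee^{X(w)/(4\gamma)}\le2$.*

*Proof.* Adding an independent centered Gaussian vector makes the coordinates independent $N(0,\gamma)$. By Jensen's inequality, this can only increase the expectation of a convex function. Independence across cells and Lévy's maximal inequality then give

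$$E\exp\Big\{\sum_{J\in\mathcal P}\frac{W_J(w)^2}{4\gamma}\Big\}\le(2\sqrt2)^{|\mathcal P|}.$$

There are at most $\binom MN\le e^{2L(N)}$ choices of the intervals. For each choice there are at most $4^k$ forests with $k$ leaves, since a forest is determined by marking its $2k-N$ nodes, in preorder, as split or unsplit. Thus

$$Ee^{X(w)/(4\gamma)}\le1+\sum_{N\ge1}e^{-2L(N)}\sum_{k\ge1}(8\sqrt2e^{-4})^k\le2.\qquad\square$$

Write $X=X(\xi)$ and $X'=X(G\xi)$. By (3), the lemma applies to both. Each has bounded mean and exceeds $4\gamma z$ with probability at most $2e^{-z}$.

The next lemma concerns a vector with few pieces. It bounds the Euclidean distance from that vector to a cone by a much weaker distance to any member of the cone.

**Lemma A.4.** *Let $\mathcal C$ be the cone of vectors on $I$ with nonnegative $m$th differences, and let $g^0\in\mathbb R^I$ satisfy $N(g^0)\le N$. There is a tree partition $\mathcal P$ of $I$, with at most $CN\log(e+|I|/N)$ cells, such that*

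$$\operatorname{dist}(g^0,\mathcal C)^2\le C\sum_{J\in\mathcal P}W_J(g-g^0)^2\qquad\text{for every }g\in\mathcal C.\tag{A.5}$$

*Proof.* Take $I=\{1,\dots,\ell\}$ with $\ell>m$, the other case being trivial, and let $D$ act on $\mathbb R^I$. Let $g^1$ be the Euclidean projection of $g^0$ onto $\mathcal C$, and put $v=g^1-g^0$. The Kuhn–Tucker conditions give

$$v=D^Tu,\qquad u\ge0,\qquad u_k(Dg^1)_k=0,\qquad\|v\|^2=-\langle u,Dg^0\rangle.$$

Extend $u$ by zero, so that $v_i=(-1)^m\Delta^mu_{i-m}$.

Split $\{1,\dots,\ell-m\}$ into at most $(m+1)N$ intervals, called runs. On a positive run $Dg^0\ge0$, and on a negative run $Dg^0\le0$. On a negative run, $Dv\ge0$. On a positive run, $(Dv)_k\le0$ wherever $u_k>0$. Thus $Dv$ can oscillate only at zeros of $u$ in positive runs. We remove most of these zeros by a cutoff.

In each positive run with at least $2m+2$ zeros of $u$, take the interval spanned by the first $m+1$ zeros and the interval spanned by the last $m+1$. Call these intervals transitions. They are pairwise disjoint. Fix a smooth nondecreasing function $\psi$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. For a transition $T=[a,a']$, put $h=a'-a$ and $\chi^T_k=\psi((k-a)/h)$. Let

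$$\chi=1+\sum_T\pm\chi^T,$$

with the minus sign for the first transition of a run and the plus sign for the second. Then $0\le\chi\le1$, $\chi=0$ between the two transitions of a run, and $\chi=1$ on negative runs. With $v'=D^T(\chi u)$, every $g\in\mathcal C$ therefore satisfies

$$\|v\|^2\le-\langle\chi u,Dg^0\rangle\le\langle v',g-g^0\rangle.\tag{A.6}$$

Let $E$ consist of the following points:

- the ends of $I$ and of all runs;
- the first and last $m+1$ zeros of $u$ in each positive run, or all its zeros if there are fewer than $2m+2$;
- the point $a'+m$ for each transition $[a,a']$.

Then $|E|\le CN$, so $\mathcal P=\mathcal P(I,E)$ has the required size. By (A.1) and (A.6), it remains to prove that

$$\sum_{J\in\mathcal P}V_J(v')^2\le C\|v\|^2.\tag{A.7}$$

The discrete Leibniz rule gives $v'=\chi v+\sum_T\pm\zeta^T$, where

$$\zeta^T_i=(-1)^m\sum_{j=1}^m\binom mj\Delta^j\chi^T_{i-j}\,\Delta^{m-j}u_{i-m}.$$

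First consider $\chi v$. The cutoff is monotone on each cell, so $V_J(\chi v)\le2V_J(v)$. If $|J|\ge2$, then $J^*$ avoids $E$. Hence either $\chi=0$ on $J$, or the $m$th differences of $v$ lying in $J^*$ have one weak sign. On singletons, $V_J(v)=\|v\|_J$. Lemmas A.1 and A.2 give $\sum_JV_J(\chi v)^2\le C\|v\|^2$.

Next, $\zeta^T$ is supported in $T'=[a,a'+m]$. Since $u$ has $m+1$ zeros in $T$, (A.3) applies on $[a-m,a'+m]$ with $r=m$. On that interval, both the maximum modulus and the total variation of $\Delta^{m-j}u$ are at most $Ch^{j-1/2}\|v\|_{T'}$. The same two quantities for $\Delta^j\chi^T$ are at most $Ch^{-j}$. Therefore

$$\max|\zeta^T|+S_1(\zeta^T,T')\le Ch^{-1/2}\|v\|_{T'}.$$

The ends of $T'$ belong to $E$, so every cell that meets $T'$ is contained in it. Since $|T'|\le Ch$, we obtain $\sum_JV_J(\zeta^T)^2\le C\|v\|_{T'}^2$. No index lies in more than $m+1$ of the intervals $T'$. Summing over the transitions proves (A.7). □

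*Proof of Theorem 2.* Fix any $g^0$, and put $N_0=N(g^0)$ and $\Gamma_0=\|b-g^0\|_G^2+L(N_0)$. We have

$$W_J(\tilde b-g^0)^2\le2W_J(\xi)^2+2\|b-g^0\|_J^2.$$

By (A.4) and $t=32\gamma$, the value of (8) at $g^0$ and a minimal shape for it is at most $2\|b-g^0\|^2+2X+3tL(N_0)$. If $\bar g$ is the vector selected in Step 1, it follows that

$$\sum_I\Psi_I(\tilde b-\bar g)+tL(\hat N)\le C(\Gamma_0+X),\tag{A.8}$$

where the sum runs over the selected pieces.

The restrictions of $g^0$ to these intervals have at most $N_0+\hat N$ pieces in total. Apply Lemma A.4 on each selected interval, changing signs where necessary. By (A.2), the union $\mathcal P$ of the resulting partitions satisfies

$$|\mathcal P|\le CL(N_0+\hat N)\le C(\Gamma_0+X).$$

The cone $\hat{\mathcal C}$ is a product over its pieces. Writing $\bar g-g^0=(\bar g-\tilde b)+\xi+(b-g^0)$, we obtain

$$\operatorname{dist}(g^0,\hat{\mathcal C})^2\le C\sum_{J\in\mathcal P}\{W_J(\tilde b-\bar g)^2+W_J(\xi)^2\}+C\|b-g^0\|^2.$$

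By (7), $\sum_JW_J(\tilde b-\bar g)^2\le\sum_I\Psi_I(\tilde b-\bar g)+t|\mathcal P|$. The sum involving $\xi$ is bounded by (A.4). With $\rho=\min_{g\in\hat{\mathcal C}}\|g-b\|_G$, we conclude that

$$\rho^2+L(\hat N)\le C(\Gamma_0+X).\tag{A.9}$$

Now minimize over $g^0$, and use (4) and Lemma A.3. □

*Proof of Theorem 1.* Let $g^1\in\hat{\mathcal C}$ attain $\rho$. The projection in Step 2 satisfies $\langle G(\check b-g^*),g^*-g^1\rangle\ge0$. Hence

$$\|\check b-b\|_G^2\ge\|g^*-b\|_G^2+\|\check b-g^*\|_G^2-2\rho\|\check b-g^*\|_G\ge\|g^*-b\|_G^2-\rho^2.\tag{A.10}$$

Step 3 projects $\tilde b$ onto a convex set containing $g^*$. With $v=g^*-\hat b$, this gives $\|\tilde b-g^*\|_G^2\ge\|\tilde b-\hat b\|_G^2+\|v\|_G^2$, that is,

$$\|\hat b-b\|_G^2\le\|g^*-b\|_G^2-2\langle G\xi,v\rangle-\|v\|_G^2.\tag{A.11}$$

Since $|(D\hat b)_k|\le|(Dg^*)_k|$ and $g^*\in\hat{\mathcal C}$, we have $v\in\hat{\mathcal C}$. On each selected piece, use Lemma A.2 with $E$ equal to its end points. Lemma A.1, (A.1), (A.2) and (A.4) yield

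$$\langle G\xi,v\rangle^2\le C\|v\|_G^2\{L(\hat N)+X'\}.$$

The last two terms of (A.11) therefore sum to at most $C\{L(\hat N)+X'\}$. Together with (A.9) and (A.10), this proves

$$\|\hat b-b\|_G^2\le\|\check b-b\|_G^2+C(\Gamma_0+X+X').\tag{A.12}$$

Projection onto the spline space is a contraction, so $(\sigma^2/n)\|\check b-b\|_G^2\le\|\check f-f\|_n^2$. The variables $X$ and $X'$ do not depend on the pilot. Both claims follow from (4) and Lemma A.3. □

*Proof of Theorem 3.* Split the indices into $N$ blocks of length at least $\ell=\lfloor M/N\rfloor$. For a block starting at $a+1$ and for $1\le h\le\ell-m$, define

$$v^{a,h}_i=\binom{a+h+m-1-i}{m-1}\quad(a<i\le a+h),\qquad v_i^{a,h}=0\quad\text{otherwise}.\tag{A.13}$$

As a sequence on the integers, $\Delta^mv^{a,h}$ is supported on the $m+1$ points $a-m+1,\dots,a,a+h$. It equals $(-1)^m$ at the last point, and it annihilates polynomials of degree below $m$. Its entries are therefore proportional to divided difference weights, and they alternate in sign.

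For each $a>0$, set $\omega_{a-m+1+j}=(-1)^j$ for $0\le j<m$. Set $\omega_k=(-1)^m$ elsewhere. Then $\omega_k(Dv^{a,h})_k\ge0$ for all $k$, $a$ and $h$. Choose $b$ with $Db=\theta\omega$, where $\theta>0$. This vector has $N(b)\le N$.

Let $e^{a,h}=v^{a,h}/\|v^{a,h}\|$, with $h$ restricted to powers of two. There are at least $cL(N)$ such vectors. Those in different blocks are orthogonal. Within a block, $0\le\langle e^{a,h},e^{a,h'}\rangle\le C\sqrt{h/h'}$ for $h\le h'$. Their Gram matrix thus has bounded row sums, and

$$\sum_{a,h}\langle y,e^{a,h}\rangle^2\le C\|y\|^2\qquad\text{for all }y.\tag{A.14}$$

Let $g$ be the coefficient vector of any penalized fit. If $\|g-b\|<2^{-m}\theta$, then $\omega_k(Dg)_k>0$ for all $k$, and (5) gives $\omega_ku_k\ge0$. Hence $\langle G(\tilde b-g),e^{a,h}\rangle\ge0$, or equivalently

$$\langle G(b-g),e^{a,h}\rangle\ge\langle-G\xi,e^{a,h}\rangle.$$

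By (A.14), every penalized fit satisfies

$$\|g-b\|_G^2\ge c\min\Big\{\theta^2,\ \sum_{a,h}\langle-G\xi,e^{a,h}\rangle_+^2\Big\}.$$

Each summand has mean at least $1/(2\gamma)$. Monotone convergence gives (13) for sufficiently large $\theta$. □

*Proof of Theorem 4.* Let $U=RM^{1-q}/\tau$, so that $\sum_k|\Delta^qg_k^*|\le U$. Put

$$\kappa=(UM^{q-1/2})^{2/(2q+1)}=(R^2n/\sigma^2)^{1/(2q+1)}.$$

Let $y=Dg^*$ and $v=g^*-\hat b$. Then $y_k(Dv)_k\ge0$ and $|(Dv)_k|\le2|y_k|$.

Let $E$ consist of $1$, $M$ and all $k$ with $y_ky_{k+1}\le0$. Run the construction of Lemma A.2 on $\{1,\dots,M\}$, but also stop at every cell with $|J|^{m-1/2}S_m(g^*,J)\le1$. Call the result $\mathcal P$. On cells satisfying this extra condition, Lemma A.1 gives $V_J(v)\le C(\|v\|_J+1)$. On the other cells it gives $V_J(v)\le C\|v\|_{J^*}$, and these $J^*$ have bounded overlap. Therefore $\sum_JV_J(v)^2\le C(\|v\|^2+|\mathcal P|)$. By (A.1), (A.4) and (A.11),

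$$\|\hat b-b\|_G^2\le\|g^*-b\|_G^2+C(|\mathcal P|+\log M+X').\tag{A.15}$$

We now count the cells. Let $n_h$ be the number bisected at depth $j$, where $h=M2^{-j}$. Clearly $n_h\le M/h$. Each such cell contains a point with $|y_k|\ge ch^{-m-1/2}$. All but a bounded number of them lie within distance $Ch$ of a pair $\{k,k+1\}$ with $y_ky_{k+1}\le0$.

Put $r=q-m$. By grouping consecutive bisected cells, we find $n'\ge cn_h-C$ disjoint intervals $T$, each containing a bisected cell and $r$ disjoint pairs of this kind. On each $T$, the sequence $y$ alternates weakly at $r+1$ points. If $n'\ge1$, some $T$ has both $|T|\le3M/n'$ and $S_r(y,T)\le3U/n'$. For this interval, (A.3) gives $h^{-m-1/2}\le CUM^{r-1}(n')^{-r}$. Consequently

$$n_h\le C+C\kappa(\kappa h/M)^{(m+1/2)/r}.$$

Use this bound for $h<M/\kappa$, and the bound $M/h$ otherwise. Summing the geometric series gives $|\mathcal P|\le C(\kappa+\log M)$, which proves (14).

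For the last claim, take any $g$ in the constraint set and put $v=g-g^*$, so that $\sum_k|\Delta^qv_k|\le2U$. Bisect as long as $|J|^{q-1/2}S_q(v,J)>1$. At length $h$, at most $C\min(M/h,Uh^{q-1/2})$ cells are bisected, so there are at most $1+C\kappa$ final cells. On each of them $V_J(v)\le C(\|v\|_J+1)$. Inequality (A.11) holds with $(g^*,g)$ in place of $(\hat b,g^*)$. As in (A.15), it gives

$$\|g^*-b\|_G^2\le\|g-b\|_G^2+C(\kappa+\log M+X').\qquad\square$$

*Proof of Theorem 7.* Put $b=E\tilde b$ and $\xi=\tilde b-b$. In the rescaled units,

$$\operatorname{Cov}(\xi)=G^{-1}(G-\Pi)G^{-1}\le G^{-1}.$$

The proof of (A.12) used only this covariance bound and (3). It applies to vectors of length $dM$ with $N_0=\sum_jN(g_j^0)$. Indeed, the corresponding shape is allowed in Step 1, and no omitted constraint involves a difference lying in a selected piece.

The vectors $b$ and $\check b$ lie in the kernel of $\Pi$. We may also take $g^0$ there, because subtracting $\Pi g^0$ changes neither $Zg^0$ nor $N_0$. For every $v$ we have $(M/n)\|Zv\|^2\le\|v\|_G^2$, with equality on that kernel. The loss splits orthogonally into $\bar\varepsilon^2$, the squared distance from $f$ to the additive spline space, and the squared error within the range of $Z$. Since $E\bar\varepsilon^2=\sigma^2/n$, taking expectations in (A.12) proves (16). □

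*Proof of Corollary 9.* Let $g^f_k=f(k/M)$. The $B$-splines are nonnegative and sum to one, and $B_k$ is supported within $C/M$ of $k/M$. For Lipschitz $f$ it follows that

$$\|f-s_{g^f}\|_n^2\le C/M^2\le C/n.\tag{A.16}$$

Also $M\le n$ by (3). If $f$ has $N$ pieces, then $N(g^f)\le N$. Hence $\Gamma(f)=O(\log n/n)$, which proves (a).

For (b), we have $\Delta^qg^f_k=M^{1-q}\int Q(Mx-k)\,df^{(q-1)}(x)$, where $Q$ is the cardinal $B$-spline of order $q$. Its integer translates are nonnegative and sum to one, so $g^f\in\mathcal B_q(R)$. Apply Theorem 4 and (A.16), and integrate the tail bound.

For (c), an analytic function has finitely many pieces, so (a) applies. For nested least squares projections with Gaussian errors of known variance, $C_p$ selection has risk at most an absolute constant times the sum of the best risk and $\sigma^2/n$ (Kneip [11]). By Bernstein's theorem, polynomials of degree $j$ approximate $f$ uniformly within $Ce^{-cj}$. The pilot risk is therefore $O(\log n/n)$. □

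*Proof of Theorem 10.* Let $b^0_k=f(k/M)/\tau$. By (4) and (A.16), $\|b-b^0\|\le C$. Choose a subinterval $O$ of $[0,1]$ and a sign $\omega$ such that $\omega f^{(m)}\ge c$ on $O$. Then $\omega(Db^0)_k\ge c\sqrt n\,M^{-m-1/2}$ for differences lying in $MO$.

On a window of $h$ such indices, with $h$ large, let $\phi$ be a sampled rescaling of a fixed smooth bump. Both $\|D^T\phi\|$ and $\|D^T(\phi^2)\|$ are at most $Ch^{1/2-m}$, and $\sum_k\phi_k^2\ge ch$. Hence every $g$ satisfies

$$\omega\langle\phi^2,Dg\rangle\ge h^{1/2-m}\big\{c\sqrt n\,(h/M)^{m+1/2}-C\|g-b\|-C\big\}.\tag{A.17}$$

(a) By continuity we may assume that $0<\lambda_k<\infty$. Put $\Lambda=\operatorname{diag}(\lambda)$, $H=(G+D^T\Lambda D)^{-1}G$ and $g=Hb$. Then

$$E\|H\tilde b-b\|_G^2=\|g-b\|_G^2+\operatorname{tr}H^2.$$

Let $\nu=\lceil c_1n^{1/(4m+1)}\rceil$ with $c_1$ small, and suppose that this risk is below $\nu/4$. The vector $u=\Lambda Dg$ satisfies $D^Tu=G(b-g)$. Summing $m$ times gives $\max_k|u_k|\le CM^{m-1/2}\sqrt\nu$.

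Place $\nu$ windows of length $h\asymp M/\nu$ in $MO$, more than $m$ indices apart. Since $\nu^{m+1}=o(\sqrt n)$, the first term in (A.17) dominates. Each bump therefore satisfies

$$\sum_k\frac{\phi_k^2}{\lambda_k}\ge\frac{|\langle\phi^2,Dg\rangle|}{\max_k|u_k|}\ge c\,h^{1-2m}\sqrt n\,\nu^{-2m-1/2}\ge\gamma\|D^T\phi\|^2,$$

provided that $c_1$ is small enough.

The bumps have disjoint supports, and so do their images under $D^T$. On their span we thus have $\phi^TDG^{-1}D^T\phi\le\phi^T\Lambda^{-1}\phi$. It follows that the positive definite matrix $\Lambda^{1/2}DG^{-1}D^T\Lambda^{1/2}$ has at least $\nu$ eigenvalues not exceeding one. These are also eigenvalues of $G^{-1}D^T\Lambda D$, so $H$ has at least $\nu$ eigenvalues of size $1/2$ or more. This gives $\operatorname{tr}H^2\ge\nu/4$, a contradiction.

(b) Changing the sign of $Y$ if necessary, we may take $\omega=(-1)^m$ and let $O$ start at zero. Put $h_0=\lceil Mn^{-1/(2m+2)}\rceil$. Let $g$ be any penalized fit with $\|g-b\|^2\le\log n$. By (A.17), every window of $h_0$ indices in $[1,cM]$ contains an index $h'$ with $(-1)^m(Dg)_{h'}>0$. For the vector in (A.13), equation (5) then gives

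$$\langle G(\tilde b-g),v^{0,h'}\rangle=(-1)^mu_{h'}\ge0.$$

Let $h$ range over the powers of two in $[h_0\log^2n,\ cM/2]$. Their number is of order $\log n$. For $h\le h'\le h+h_0$, formula (A.13) gives

$$\frac{\|v^{0,h'}-v^{0,h}\|}{\|v^{0,h}\|}\le C\sqrt{h_0/h}\le\frac C{\log n}.$$

Hence $\langle G(b-g),e^{0,h}\rangle\ge\langle-G\xi,e^{0,h}\rangle-\eta_h$, where

$$\eta_h=\frac C{\sqrt{\log n}}+\max_{h\le h'\le h+h_0}\frac{|\langle G\xi,v^{0,h'}-v^{0,h}\rangle|}{\|v^{0,h}\|}.$$

The Gaussian maximal inequality gives $E\eta_h^2\le C/\log n$. By (A.14),

$$\|g-b\|_G^2\ge c\sum_h\min\big\{1,(\langle-G\xi,e^{0,h}\rangle-\eta_h)_+^2\big\}.$$

The sum is at most $C\log n$. After reducing $c$, the inequality therefore also holds for fits with $\|g-b\|^2>\log n$. Its right side does not depend on $\lambda$, and each summand has mean bounded away from zero for large $n$. Taking expectations and using (4) completes the proof. □
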